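# The exact rate of convergence to normality of conditional-sum-of-squares estimates for stationary time series with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robinson (2006) proved that conditional-sum-of-squares (CSS) estimates of stationary long memory models are asymptotically normal when the innovations have four moments. We determine the error of this approximation. With three moments, the error over convex sets is asymptotic to an explicit multiple of $n^{-1/2}(\log n)^2$, so the usual Berry–Esseen rate fails. The cause is the truncation of the autoregression, and a closed-form correction to the estimate restores the rate $n^{-1/2}$. With $q\in(2,3)$ moments, asymptotic normality still holds, with error $O(n^{1-q/2})$. The spectral density may have finitely many poles and zeros at known frequencies, and the memory parameters may be searched over an arbitrarily large compact set.

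## 1. Introduction

Let $x_t$, $t\in\mathbb Z$, be a covariance stationary series generated by

$$x_t=\sum_{j=0}^\infty\beta_j\varepsilon_{t-j},\qquad \sum_{j=0}^\infty\beta_jz^j=\frac1{\alpha(z;\theta_0)}.\tag{1.1}$$

The $\varepsilon_t$ are independent, with mean zero and a common variance, and $\theta_0$ is an unknown point of a compact set $\Theta\subset\mathbb R^p$. The autoregressive operator is

$$\alpha(z;\theta)=\sum_{j=0}^\infty\alpha_j(\theta)z^j=\prod_{k=1}^{\ell}(1-\zeta_kz)^{\delta_k(\theta)}\exp\Big\{\sum_{j=1}^\infty c_j(\theta)z^j\Big\}.\tag{1.2}$$

The $\zeta_k$ are known, distinct points of the unit circle, forming a set closed under conjugation. The functions $\delta_k$ and $c_j$ are real, and conjugate points have the same $\delta_k$. Taking $\ell=1$ and $\zeta_1=1$ gives the usual fractional models, such as FARIMA, with memory parameter $\delta=\delta_1$. Other choices give seasonal and cyclic models.

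Given $x_1,\dots,x_n$, the CSS estimate $\hat\theta_n$ is any measurable minimizer over $\Theta$ of

$$L(\theta)=\frac1{2n}\sum_{t=1}^ne_t^2(\theta),\qquad e_t(\theta)=\sum_{j=0}^{t-1}\alpha_j(\theta)x_{t-j}.\tag{1.3}$$

It does not depend on the scale of the data, so we take $E\varepsilon_t^2=1$.

Central limit theorems for Whittle and Gaussian maximum likelihood estimates under long memory go back to Fox and Taqqu [10], Dahlhaus [8] and Giraitis and Surgailis [11]. For CSS there is the extra difficulty that the residual $e_t=e_t(\theta_0)$ differs from $\varepsilon_t$ by a truncation error

$$u_t=e_t-\varepsilon_t,\tag{1.4}$$

whose variance decays only like $1/t$ (see Robinson [20] and Godet [12]). Robinson [21], using [20], showed that $n^{1/2}(\hat\theta_n-\theta_0)$ is nonetheless asymptotically $N(0,\Omega^{-1})$, where $\Omega$ is the Gaussian information matrix. He assumed one pole, at frequency zero, and bounded fourth moments.

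Several extensions have followed. Hualde and Robinson [14] and Nielsen [17] allowed any memory parameter, for series whose fractional filter starts at time 1. Boubacar Maïnassara, Esstafa and Saussereau [7] treated FARIMA models with uncorrelated but dependent errors. Bardet and Tchabo MBienkeu [4] allowed slowly varying factors in the coefficients. These central limit theorems require at least four moments and give no rate.

Finer results are available in other settings. For Gaussian series, Lieberman, Rousseau and Zucker [16] and Andrews and Lieberman [2] obtained Edgeworth expansions for maximum likelihood and Whittle estimates, and Ben Hariz, Bui and Esstafa [5] obtained Wasserstein bounds for integrated periodograms. Closest to our concern, Johansen and Nielsen [15] derived the second-order bias that finitely many initial values cause in CSS estimation of a nonstationary fractional model. In (1.1) the whole infinite past is omitted, and we know of no earlier bound on the error of the normal approximation for $\hat\theta_n$.

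For random $p$-vectors define

$$D(X,Y)=\sup_C|P(X\in C)-P(Y\in C)|,$$

the supremum being over convex Borel sets, and let $N$ be a standard normal $p$-vector. Suppose there is one pole, at frequency zero, with $\delta_0=\delta(\theta_0)\in(0,\frac12)$, and let $\dot\delta\ne0$ be the gradient of $\delta$ at $\theta_0$. With bounded third moments, our main theorem gives

$$D\big(n^{1/2}\Omega^{1/2}(\hat\theta_n-\theta_0),N\big)\sim\frac{\delta_0\tan(\pi\delta_0)}{(2\pi)^{3/2}}\,(\dot\delta'\Omega^{-1}\dot\delta)^{1/2}\,\frac{(\log n)^2}{n^{1/2}}.\tag{1.5}$$

The theorem also identifies the term of order $n^{-1/2}\log n$, and gives a corrected, studentized estimate whose error is $O(n^{-1/2})$. Asymptotic normality itself needs only $q>2$ moments. The innovations may be discrete and need not be identically distributed. In return for the rate we ask for more smoothness of the model than is stated in [21], in a form that FARIMA models satisfy. We do not cover the dependent errors of [7] or the slowly varying factors of [4].

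Section 2 describes the truncation error and proves consistency with a probability bound. Section 3 evaluates the mean of the score, and Section 4 contains the main theorem.

Throughout, $K$ is a generic constant not depending on $n\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, and $\|\cdot\|$ for the operator norm. The $L^r$ norm of a random variable, or of a function on the unit circle under normalized Lebesgue measure, is $\|\cdot\|_r$. A dot denotes the gradient in $\theta$. When the argument $\theta$ is omitted, it is $\theta_0$.

## 2. Consistency

We assume from now on that $\sup_tE|\varepsilon_t|^q<\infty$ for some $q\in(2,3]$, and we put

$$\rho_n=n^{1-q/2}.$$

We also assume that the $\delta_k$ and $c_j$ are continuous on $\Theta$, that $\alpha(\cdot;\theta)\ne\alpha(\cdot;\theta_0)$ for $\theta\ne\theta_0$, and that

$$\max_k|\delta_k(\theta_0)|<\tfrac12,\qquad\sup_\Theta|c_j(\theta)|\le Kj^{-2},\qquad\sum_jj^2|c_j(\theta_0)|<\infty.\tag{2.1}$$

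The values of $\delta_k(\theta)$ away from $\theta_0$ are unrestricted.

We shall repeatedly use the following consequence of the Burkholder and Minkowski inequalities. For martingale differences $X_t$,

$$\Big\|\sum X_t\Big\|_q^2\le K\sum\|X_t\|_q^2.\tag{2.2}$$

For $|\delta|<\frac12$ define

$$\kappa_\delta(x)=\frac{\tan\pi\delta}{2\pi}\,\frac{x^{-\delta}-x^\delta}{1-x}\quad(0<x<1),\qquad\kappa_\delta(1)=\frac{\delta\tan\pi\delta}{\pi}.$$

**Lemma 1.** *Each $u_t$ is linear in $\varepsilon_0,\varepsilon_{-1},\dots$, and there is $\nu\in(0,\frac12)$ such that, uniformly in $1\le s\le t$,*

$$Eu_su_t=\frac1t\sum_k\zeta_k^{s-t}\kappa_{\delta_k}(s/t)+O(s^{-1/2-\nu}t^{-1/2}).\tag{2.3}$$

*Proof.* For a power series $f$ write $\tau_tf=\sum_{j\ge t}f_jz^j$. From (1.1) and (1.3),

$$u_t=\sum_{i\ge0}\lambda_{ti}\varepsilon_{-i},\qquad\sum_{i\ge0}\lambda_{ti}z^{t+i}=-\frac{\tau_t\alpha}{\alpha}.\tag{2.4}$$

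First take $\alpha=(1-z)^\delta$, and denote the coefficients in (2.4) by $\lambda^\delta_{ti}$. Write $(1-z)^{-d}=\sum\pi_j(d)z^j$. The recursion $(j+1)\alpha_{j+1}=(j-\delta)\alpha_j$ gives

$$\frac d{dz}\,\frac{\alpha-\tau_t\alpha}{\alpha}=-t\alpha_tz^{t-1}(1-z)^{-1-\delta}.$$

Hence $\lambda^\delta_{ti}=-t\pi_t(-\delta)\pi_i(1+\delta)/(t+i)$. By Stirling's formula,

$$\lambda_{ti}^\delta=l_t^\delta(i+1)\Big\{1+O\Big(\frac1t+\frac1{i+1}\Big)\Big\},\qquad l_t^\delta(x)=\frac{\sin\pi\delta}{\pi}\,\frac{t^{-\delta}x^\delta}{t+x}.\tag{2.5}$$

As a sequence in $i$, $l_t^\delta(i+1)$ has Euclidean norm $O(t^{-1/2})$. Since $\sum(i+1)^{2\delta-2}<\infty$, its distance from $\lambda_{ti}^\delta$ is $O(t^{-1-\delta})$.

In the general case fix $0<\nu<\frac12-\max|\delta_k|$. Put $f_k=(1-\zeta_kz)^{\delta_k}$, let $A_k$ be the value of $\alpha/f_k$ at $\bar\zeta_k$, and set $\alpha^\dagger=\alpha-\sum A_kf_k$.

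Let $\mathcal W_a$ be the algebra of functions on the circle whose Fourier coefficients are absolutely summable with weight $(1+|j|)^a$. It contains the smooth functions, so membership can be checked locally. We claim that $\alpha^\dagger\in\mathcal W_{1/2+\nu}$. Away from the $\bar\zeta_k$, it agrees locally with elements of $\mathcal W_2$, by (2.1). Near $\bar\zeta_k$ the other $f_l$ are smooth, and

$$\alpha-A_kf_k=(1-\zeta_kz)^{1+\delta_k}\,\frac{\alpha/f_k-A_k}{1-\zeta_kz}.$$

The first factor belongs to $\mathcal W_{1/2+\nu}$. The second is locally a divided difference of an element of $\mathcal W_2$, and so is locally in $\mathcal W_1$. This proves the claim, and thus $|\tau_t\alpha^\dagger|\le Kt^{-1/2-\nu}$ on the circle.

Now

$$\frac{\tau_t\alpha}\alpha-\sum_k\frac{\tau_tf_k}{f_k}=\frac{\tau_t\alpha^\dagger}\alpha+\sum_k(\tau_tf_k)\Big(\frac{A_k}\alpha-\frac1{f_k}\Big).\tag{2.6}$$

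Summation by parts gives $|\tau_tf_k|\le Kt^{-1-\delta_k}/|1-\zeta_kz|$. The function $(A_k/\alpha-1/f_k)/(1-\zeta_kz)$ is $O(|f_k|^{-1})$ near $\bar\zeta_k$ and $O(1+|\alpha|^{-1})$ elsewhere, so it is square integrable. Therefore (2.6) has $L^2$ norm $O(t^{-1/2-\nu})$. Up to an error of that order in Euclidean norm, the sequence $\lambda_{ti}$ thus equals $\sum_k\zeta_k^{t+i}l_t^{\delta_k}(i+1)$.

Insert this in $Eu_su_t=\sum_i\lambda_{si}\bar\lambda_{ti}$. For $k\ne l$, the function $l_s^{\delta_k}l_t^{\delta_l}$ has at most three intervals of monotonicity on $[1,\infty)$, and is $O((st)^{-1/2-\nu})$ there. Summation by parts gives the same bound for the corresponding cross term.

For $k=l$, the step function $l_t^\delta(\lceil x\rceil)$ is within $O(t^{-1-\delta})$ of $l_t^\delta$ in $L^2(0,\infty)$. Indeed the relative error is $O(1/x)$ for $x\ge1$, and both functions have norm $O(t^{-1-\delta})$ on $(0,1)$. We may therefore replace the sum by an integral. The formula

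$$\int_0^\infty\frac{x^{2\delta}\,dx}{(s+x)(t+x)}=\frac\pi{\sin2\pi\delta}\,\frac{t^{2\delta}-s^{2\delta}}{t-s}$$

gives $\int l_s^\delta l_t^\delta=t^{-1}\kappa_\delta(s/t)$, and (2.3) follows. □

Write $e$, $\varepsilon$ and $u$ for the vectors indexed by $t=1,\dots,n$. By Lemma 1 and (2.2),

$$\|u_t\|_q\le Kt^{-1/2},\qquad\|u\|_q^2\le K\log n,\qquad P(|u|>n^{1/5})=O(\rho_n).\tag{2.7}$$

The last bound uses $q/5>q/2-1$.

For a power series $f$ with real coefficients, let $T(f)$ be the $n\times n$ lower triangular matrix with $(t,s)$ element $f_{t-s}$. Then

$$T(fg)=T(f)T(g),\qquad\|T(f)\|\le\sup_{|z|<1}|f(z)|.\tag{2.8}$$

In particular,

$$L(\theta)=\frac1{2n}|T(g_\theta)e|^2,\qquad g_\theta=\frac{\alpha(\cdot;\theta)}{\alpha(\cdot;\theta_0)}.\tag{2.9}$$

The first part of the next lemma is a case of an inequality of Avram [3].

**Lemma 2.** *Let $f,g$ have real coefficients and belong to the Hardy class $\mathcal H^4$. Then $|T(f)'T(g)|$ and $|T(f)T(g)'|$ are at most $n^{1/2}\|f\|_4\|g\|_4$. Moreover, for every $c>0$,*

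$$P\Big(\big|n^{-1/2}|T(f)e|-\|f\|_2\big|>c\Big)=O(\rho_n).\tag{2.10}$$

*Proof.* The nonnegative definite matrix $B=T(f)'T(f)$ is dominated by the Toeplitz matrix with symbol $|f|^2$. Hence $|T(f)T(f)'|=|B|\le n^{1/2}\|f\|_4^2$. The Cauchy–Schwarz inequality for traces now gives the first assertion.

The $B_{tt}$ are bounded by $\|f\|_2^2$, and their average tends to this value. For independent centred variables, $E|\sum X_t|^{q/2}\le2\sum E|X_t|^{q/2}$ (von Bahr and Esseen [24]). Thus $E|n^{-1}\sum B_{tt}(\varepsilon_t^2-1)|^{q/2}\le K\rho_n$. The off-diagonal part of $n^{-1}\varepsilon'B\varepsilon$ has variance at most $2|B|^2/n^2=O(n^{-1})$. Finally $|T(f)u|\le Kn^{1/4}|u|$, which is $o(n^{1/2})$ when $|u|\le n^{1/5}$. Markov's inequality and (2.7) give (2.10). □

**Theorem 1.** *Under the conditions of this section, $P(|\hat\theta_n-\theta_0|\ge c)=O(\rho_n)$ for every $c>0$.*

*Proof.* The function $g_\theta$ need not be square integrable, a difficulty met in [14] and [17]. In the spirit of those papers, we bound the objective below by that of a better behaved filter.

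Fix $\theta\ne\theta_0$. On the circle, $\log|g_\theta|$ has mean zero. It does not vanish identically, since otherwise $g_\theta=1$. By Jensen's inequality, $1<\|g_\theta\|_2\le\infty$.

Take an integer $M\ge1+\max_k\sup_\Theta|\delta_k(\cdot)-\delta_k(\theta_0)|$, and for $0<r<1$ put

$$h(z)=\prod_k\Big\{\frac{r(1-\zeta_kz)}{1-r\zeta_kz}\Big\}^M.$$

Then $|h|\le1$, and $h\to1$ almost everywhere on the circle as $r\to1$. By Fatou's lemma we can choose $r$ and $\eta>0$ so that $\|hg_\theta\|_2>1+4\eta$.

The function $h(z)g_{\theta'}(z)$ is analytic in the open disc and jointly continuous on $\{|z|\le1\}\times\Theta$. Choose a real polynomial $f$ uniformly within $\eta$ of $hg_\theta$ on the disc. Then $\|f\|_2>1+3\eta$, and $f$ is within $2\eta$ of $hg_{\theta'}$ for all $\theta'$ in a neighbourhood of $\theta$. For these $\theta'$, (2.8) gives

$$|T(g_{\theta'})e|\ge|T(hg_{\theta'})e|\ge|T(f)e|-2\eta|e|.$$

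By (2.10), the right side exceeds $|e|$ with probability $1-O(\rho_n)$. In that case $L(\theta')>L(\theta_0)$ throughout the neighbourhood. Finitely many such neighbourhoods cover $\{\theta\in\Theta:|\theta-\theta_0|\ge c\}$. □

## 3. The mean of the score

We now add the following conditions. The point $\theta_0$ is interior to $\Theta$. In a neighbourhood of $\theta_0$ the $\delta_k$ and $c_j$ have four continuous derivatives, those of $c_j$ being bounded by $Kj^{-2}$. Finally, $\Omega=\Omega(\theta_0)$ is positive definite, where

$$\phi_j(\theta)=\dot c_j(\theta)-\frac1j\sum_k\dot\delta_k(\theta)\zeta_k^j,\qquad\Omega(\theta)=\sum_{j=1}^\infty\phi_j(\theta)\phi_j(\theta)'.\tag{3.1}$$

The $\phi_j$ are the coefficients of $\partial\log\alpha/\partial\theta$, and $|\phi_j|\le K/j$. All our conditions on the $c_j$ hold when the last factor of (1.2) is a ratio of polynomials, parametrized by their coefficients, that have no zeros in the closed unit disc for $\theta\in\Theta$.

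By (2.9), the normalized score is

$$S=n^{1/2}\dot L(\theta_0)=n^{-1/2}\sum_{1\le s<t\le n}\phi_{t-s}e_se_t.\tag{3.2}$$

Its mean is $n^{-1/2}\mu_n$, where $\mu_n=\sum_{s<t}\phi_{t-s}Eu_su_t$.

Let $\psi$ be the digamma function. With all quantities evaluated at $\theta$, define

$$\bar\psi_k=\frac{\psi(1+\delta_k)+\psi(1-\delta_k)}2,\qquad\chi_k=\sum_{l\ne k}\dot\delta_l\log|\zeta_k-\zeta_l|+\sum_{j=1}^\infty\dot c_j\operatorname{Re}\zeta_k^j,$$

$$b_n(\theta)=\Omega(\theta)^{-1}\sum_k\frac{\delta_k\tan\pi\delta_k}{\pi}\Big[\frac{\dot\delta_k}2(\log n)^2+\big\{(1-\bar\psi_k)\dot\delta_k-\chi_k\big\}\log n\Big].\tag{3.3}$$

These formulae make sense near $\theta_0$. Where they do not, $b_n(\theta)$ may be set to zero and $\Omega(\theta)$ to the identity.

**Theorem 2.** *Under the conditions of Sections 2 and 3, $\mu_n=-\Omega b_n+O(1)$.*

*Proof.* The remainder in (2.3) contributes at most

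$$K\sum_t\sum_{s<t}(t-s)^{-1}s^{-1/2-\nu}t^{-1/2}\le K\sum_tt^{-1-\nu}\log t<\infty.$$

Hence

$$\mu_n=\sum_k\sum_{t=2}^n\frac1t\sum_{j=1}^{t-1}\phi_j\zeta_k^{-j}\kappa_{\delta_k}(1-j/t)+O(1).\tag{3.4}$$

Fix $k$, write $\kappa=\kappa_{\delta_k}$, and put $j\phi_j\zeta_k^{-j}=-\dot\delta_k+r_j$. By (3.1),

$$\sum_{j<t}r_j=O(\log t),\qquad\operatorname{Re}\sum_{j<t}\frac{r_j}j=\chi_k+O(t^{-1}).$$

Let $G(x)=\{\kappa(x)-\kappa(1)\}/(1-x)$, so that $\kappa(1-j/t)=\kappa(1)+(j/t)G(1-j/t)$. On $(0,1]$ we have $|G(x)|\le Kx^{-1/2}$ and $|G'(x)|\le Kx^{-3/2}$. Thus the supremum and the variation of $G$ on $[1/t,1]$ are $O(t^{1/2})$. It follows that

$$\frac1t\sum_{j<t}G(1-j/t)=\int_0^1G+O(t^{-1/2}),\qquad\frac1t\sum_{j<t}r_jG(1-j/t)=O(t^{-1/2}\log t),$$

the second by summation by parts. The real part of the innermost sum in (3.4) is therefore

$$\kappa(1)\big[\chi_k-\dot\delta_k\{\log t-\psi(1)\}\big]-\dot\delta_k\int_0^1G+O(t^{-1/2}\log t).\tag{3.5}$$

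For $|a|<\frac12$, integration by parts gives

$$\int_0^1\frac{x^a-1+a(1-x)}{(1-x)^2}\,dx=-a\int_0^1\frac{x^a-x}{1-x}\,dx=a\{\psi(1+a)-\psi(2)\}.$$

Subtracting the case $a=\delta_k$ from the case $a=-\delta_k$, we find $\int_0^1G=\kappa(1)\{\psi(2)-\bar\psi_k\}$. Since $\psi(2)-\psi(1)=1$, (3.5) equals

$$-\kappa(1)\{\dot\delta_k(\log t+1-\bar\psi_k)-\chi_k\}+O(t^{-1/2}\log t).$$

As $\mu_n$ is real, substitution in (3.4) completes the proof. □

## 4. Asymptotic normality

Define the corrected estimate

$$\tilde\theta_n=\hat\theta_n-n^{-1}b_n(\hat\theta_n).$$

**Theorem 3.** *Under the conditions of Sections 2 and 3,*

$$D\big(n^{1/2}\Omega^{1/2}(\hat\theta_n-\theta_0-n^{-1}b_n),N\big)=O(n^{1-q/2}),\tag{4.1}$$

$$D\big(n^{1/2}\Omega^{1/2}(\hat\theta_n-\theta_0),N\big)=\frac{|\Omega^{1/2}b_n|}{(2\pi n)^{1/2}}+O(n^{1-q/2}),\tag{4.2}$$

$$D\big(n^{1/2}\Omega(\hat\theta_n)^{1/2}(\tilde\theta_n-\theta_0),N\big)=O(n^{1-q/2}).\tag{4.3}$$

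For every $q>2$, (4.2) implies asymptotic normality. For $q=3$ it gives (1.5), while (4.3) gives convex confidence regions with coverage error $O(n^{-1/2})$.

The order $n^{-1/2}$ in (4.1) cannot be lowered under our conditions. To see this, take $\alpha(z;\theta)=1-\theta z$, $\Theta=[-\frac12,\frac12]$, $\theta_0=0$ and $\varepsilon_t=\pm1$. Then $\hat\theta_n$ is an average of $n-1$ independent signs, clipped to $\Theta$, and has atoms of order $n^{-1/2}$.

The restriction $|\delta_k(\theta_0)|<\frac12$ enters only through $u$. If the series is instead generated with $\varepsilon_t=0$ for $t\le0$, then $u=0$. The proof below then gives Theorem 3 for arbitrary real $\delta_k(\theta_0)$, with $b_n(\cdot)$ replaced by zero.

To prove the theorem, we extract a random sign from each innovation, a Bernoulli decomposition of the kind studied by Aizenman et al. [1]. Given all other variables, Stein's method applies to the signs. The resulting normal probability is a smooth function of the conditioning variables. These can then be replaced by Gaussian ones using Lindeberg's method, as Rotar' [22] did for multilinear forms.

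We begin with the bound for signs. Its proof combines the smoothing method of Götze [13], a recursive inequality of the type used by Schulte and Yukich [23], and a cancellation of third-order terms by symmetry, as in Fang and Koike [9]. We shall use the fact (Bhattacharya and Rao [6], Section 3) that, uniformly over convex $C$,

$$P\{\operatorname{dist}(N,\partial C)\le x\}\le Kx.\tag{4.4}$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent symmetric signs, and let*

$$W=\sum_tv_t\xi_t+\sum_{s<t}v_{st}\xi_s\xi_t,\qquad EWW'=I_p,$$

*where $v_t,v_{st}\in\mathbb R^p$, $v_{st}=v_{ts}$ and $v_{tt}=0$. Let $M_i$ be the $n\times n$ matrix of $i$th components of the $v_{st}$. Suppose that*

$$|v_{st}|\le K_0n^{-1/2}|s-t|^{-1},\qquad|M_iM_j|\le K_0n^{-1/2}.$$

*Let $R$ be an $\mathbb R^p$-valued polynomial of degree at most four in the signs. Then $D(W+R,N)\le K\gamma$, where $K$ depends only on $p$ and $K_0$, and*

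$$\gamma=n^{-1/2}+\sum_t|v_t|^3+\Big(\sum_s\Big|\sum_tv_{st}v_t'\Big|^2\Big)^{1/2}+\|R\|_2.\tag{4.5}$$

*Proof.* For a function $X$ of the signs, let $\partial_tX$ be half the difference between its values at $\xi_t=1$ and $\xi_t=-1$. We use three standard facts (O'Donnell [19], Chapters 2 and 9). First, $\operatorname{Var}X\le\sum_tE|\partial_tX|^2$. Second, if $X$ has degree at most four, then $\sum_tE|\partial_tX|^2\le4E|X|^2$. Third, for such $X$, Bonami's inequality gives $\|X\|_r\le K_r\|X\|_2$ for every $r<\infty$.

Put $F=W+R$, $d=D(F,N)$, and

$$A_t=\sum_sv_{st}\xi_s,\qquad g_t=v_t+\tfrac12A_t,\qquad\Gamma=\sum_tg_t(v_t+A_t)'.$$

Then $W=\sum\xi_tg_t$, $\partial_tW=v_t+A_t$ and $E\Gamma=I_p$. The part of $\Gamma$ linear in the signs has $L^2$ norm at most a multiple of the third term in (4.5). The quadratic part has elements $\frac12\xi'M_iM_j\xi$, with standard deviations $O(n^{-1/2})$. Also $\|\sum|g_t|^2\|_2\le K$ and $\|\sum|\partial_tR|^2\|_2\le K\|R\|_2^2$, by the Minkowski and Bonami inequalities. Consequently

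$$\Lambda=|R|+|\Gamma-I_p|+\sum_t|g_t||\partial_tR|\quad\text{satisfies}\quad\|\Lambda\|_2\le K\gamma.\tag{4.6}$$

Let $X=\sum|A_t|^4$. Since $\|A_t\|_r\le K_rn^{-1/2}$, we have $\|\partial_sX\|_2\le Kn^{-3/2}\sum_t|v_{st}|\le Kn^{-2}\log n$. Hence

$$EX\le Kn^{-1},\qquad\|X-EX\|_2\le Kn^{-3/2}\log n.\tag{4.7}$$

Let $C$ be convex with nonempty boundary. For $0<r\le1$ put $c_r=(1-r^2)^{1/2}$ and $h_r(x)=P(c_rx+rN\in C)$. The smoothing inequality ([13]; [23], Lemma 2.2) states that, for $0<r_0\le\frac12$,

$$d\le K\sup_C|Eh_{r_0}(F)-P(N\in C)|+Kr_0.\tag{4.8}$$

We have $h_1=P(N\in C)$ and

$$\frac{\partial h_r(x)}{\partial r}=\frac r{c_r^2}\{\operatorname{tr}\nabla^2h_r(x)-x'\nabla h_r(x)\}.\tag{4.9}$$

Derivatives of the normal density integrate to zero, and $1_C(c_rx+ry)$ is constant in $y$ for $r|y|<\operatorname{dist}(c_rx,\partial C)$. Differentiating the density therefore gives

$$|\nabla^ih_r(x)|\le Kc_rr^{-i}\omega_r(x)\quad(1\le i\le4),\qquad\omega_r(x)=e^{-\operatorname{dist}(c_rx,\partial C)/r}.\tag{4.10}$$

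The set of points within a given distance of $\partial C$ is a difference of two convex sets. So (4.4) implies

$$E\omega_r^2(F)\le E\omega_r(F)\le K(r+d)\tag{4.11}$$

for $r\le\frac12$, and this is trivial for $r>\frac12$.

As $g_t$ does not involve $\xi_t$,

$$EW'\nabla h_r(F)=\sum_tEg_t'\,\partial_t\{\nabla h_r(F)\}.$$

Let $E_t$ denote averaging over $\xi_t$, and put $\vartheta_r(x)=x\min(1,x^2/r^2)$. Then

$$\big|\partial_t\{\nabla h_r(F)\}-E_t\{\nabla^2h_r(F)\}\partial_tF\big|\le Kc_rr^{-2}\vartheta_r(|\partial_tF|)\,E_t\omega_r(F).$$

When $|\partial_tF|\le r$, this is the error bound for the trapezoidal rule on the segment joining the two values of $F$. It uses (4.10) with $i=4$, and the fact that $\omega_r$ varies by a bounded factor on that segment. When $|\partial_tF|>r$, it follows from (4.10) with $i=1,2$ at the endpoints.

Since $\vartheta_r(x+y)\le8\{\vartheta_r(x)+\vartheta_r(y)\}$ and $\vartheta_r$ is increasing,

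$$|g_t|\vartheta_r(|\partial_tF|)\le K\{|v_t|\vartheta_r(|v_t|)+r^{-2}|A_t|^4+|g_t||\partial_tR|\}.$$

Combining these bounds, we obtain

$$\big|E\{\operatorname{tr}\nabla^2h_r(F)-F'\nabla h_r(F)\}\big|\le\frac{Kc_r}{r^2}E\Big[\omega_r(F)\Big\{\Lambda+\sum_t|v_t|\vartheta_r(|v_t|)+\frac X{r^2}\Big\}\Big].$$

Apply the Cauchy–Schwarz inequality to the terms in $\Lambda$ and $X-EX$. Then (4.6)–(4.9) and (4.11) give

$$d\le Kr_0+K\int_{r_0}^1\Big[(r+d)^{1/2}\Big(\gamma+\frac{\log n}{r^2n^{3/2}}\Big)+(r+d)\Big(\sum_t|v_t|\vartheta_r(|v_t|)+\frac1{nr^2}\Big)\Big]\frac{dr}{rc_r}.$$

Take $r_0=M\gamma$, with a constant $M\ge1$ to be chosen. If $r_0>\frac12$ there is nothing to prove. The range $r\ge\frac12$ contributes at most $K\gamma$. On $[r_0,\frac12]$, since $r_0\ge\gamma\ge n^{-1/2}$, the first product contributes at most

$$K\big\{\gamma+d^{1/2}\gamma\log(1/\gamma)+(r_0+d)^{1/2}n^{-1/2}\log n\big\}\le K(r_0+d)^{1/2}\gamma^{1/2}.$$

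For the second product use $(r+d)/r\le1+d/r_0$ and $\int_0^\infty x\vartheta_r(x)\,dr=2x^3$. It contributes at most $K\gamma(1+d/r_0)$. Thus

$$d\le K\{M\gamma+(M\gamma+d)^{1/2}\gamma^{1/2}+d/M\},$$

with $K$ independent of $M$. Choosing $M\ge2K$ and solving for $d$ proves the lemma. □

*Proof of Theorem 3.* Put $Z=n^{1/2}(\hat\theta_n-\theta_0)$. Let $J(\theta)$ be any $p\times p$ matrix function that is twice continuously differentiable near $\theta_0$, with $J(\theta_0)=I_p$. We shall prove that

$$D\big(J(\hat\theta_n)Z,\ \Omega^{-1/2}N+n^{-1/2}b_n\big)=O(\rho_n).\tag{4.12}$$

After a linear change of parameter we may assume, in proving (4.12), that $\Omega=I_p$. We take $n$ large.

*Step 1: decomposition.* Let $\varepsilon_t^*$ be an independent copy of $\varepsilon_t$, for $t\ge1$. Consider the event that $|\varepsilon_t-\varepsilon_t^*|$ is below a constant threshold and an independent coin shows heads. On this event put

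$$y_t=\tfrac12(\varepsilon_t+\varepsilon_t^*),\qquad a_t=\tfrac12(\varepsilon_t-\varepsilon_t^*).$$

Otherwise put $y_t=\varepsilon_t$ and $a_t=0$. We have $E(\varepsilon_t-\varepsilon_t^*)^2/4=\frac12$, and the $q$th moments are bounded. So we can choose one threshold for all $t$, and then the probabilities of heads, to make $Ea_t^2=\frac14$.

By symmetry, both $y_t+a_t$ and $y_t-a_t$ have the law of $\varepsilon_t$. We may therefore suppose that

$$\varepsilon_t=y_t+a_t\xi_t,\qquad Ey_t=0,\quad Ey_t^2=\tfrac34,\quad Ea_t^2=\tfrac14,\quad|a_t|+\|y_t\|_q\le K.\tag{4.13}$$

Here the pairs $(y_t,a_t)$, the signs $\xi_t$ and the vector $u$ are mutually independent.

Replace $u$ by $\bar u=u1(|u|\le n^{1/5})$ in $e=\varepsilon+u$. By (2.7), this changes probabilities by $O(\rho_n)$. Put $w=y+\bar u$, so that $e_t=w_t+a_t\xi_t$. Let $\mathcal G$ be the $\sigma$-field generated by $u$ and the pairs $(y_t,a_t)$.

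Let $\Phi_i$ be the matrix whose $(s,t)$ element is the $i$th component of $\phi_{|t-s|}$, with $\phi_0=0$. Each second or third derivative of $L$ at $\theta_0$ has the form $n^{-1}e'Be$ with $B$ symmetric. Let $\mathcal B$ be the finite family consisting of these $B$, the $\Phi_i$ and the $\Phi_i\Phi_j$. Every $B\in\mathcal B$ satisfies

$$|B|\le Kn^{1/2},\qquad\|B\|\le K(\log n)^3,\qquad\max_t|B_{tt}|\le K.\tag{4.14}$$

Indeed, the derivatives of $g_\theta$ at $\theta_0$ are polynomials in derivatives $f$ of $\log\alpha$. Each such $f$ lies in every $\mathcal H^r$, $r<\infty$. It also has coefficients $O(1/j)$, so that $\|T(f)\|\le K\log n$. Now (4.14) follows from (2.8) and Lemma 2. In particular $\|\Phi_i\|\le K\log n$.

Put $\eta_t=\sum_s\phi_{|t-s|}w_s$. The conditional mean and covariance matrix of $S$ given $\mathcal G$ are

$$m=n^{-1/2}\sum_{s<t}\phi_{t-s}w_sw_t,\qquad U=\frac1n\sum_ta_t^2\eta_t\eta_t'+\frac1n\sum_{s<t}a_s^2a_t^2\phi_{t-s}\phi_{t-s}'.$$

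For $i=2,3$ define

$$H_i=E\{\nabla^iL(\theta_0)\mid\mathcal G\},\qquad V_i=n^{1/2}\{\nabla^iL(\theta_0)-H_i\},$$

and write $H=H_2$, $V=(V_2,V_3)$. The elements of $H_i$ and $V_i$ have the respective forms

$$\frac1n\Big(w'Bw+\sum_tB_{tt}a_t^2\Big),\qquad n^{-1/2}\Big(2\sum_ta_t(Bw)_t\xi_t+\sum_{s\ne t}B_{st}a_sa_t\xi_s\xi_t\Big).$$

From (2.2) and (2.7),

$$\|m\|_q+\max_t\|\eta_t\|_q\le K,\qquad\|(Bw)_t\|_q^2\le K\Big\{\sum_sB_{ts}^2+E(Bu)_t^2\Big\}.\tag{4.15}$$

For $\eta_t$ we used $\sum_{s\ne t}|t-s|^{-1}s^{-1/2}\le K$. In $m$, the part quadratic in $y$ is a martingale sum, and the other two parts have $L^q$ norm at most $Kn^{-1/10}\log n$. By (4.14), the last bound in (4.15) sums over $t$ to $O(n)$. Consequently

$$Y^2:=1+E(|S|^2+|V|^2\mid\mathcal G)\le K\Big(1+|m|^2+\frac1n\sum_{B\in\mathcal B}|Bw|^2\Big),\qquad EY^q\le K.\tag{4.16}$$

*Step 2: averaging a normal probability.* Let $\Xi(U,H)$ be a smooth function of two symmetric matrices, with values in $[0,1]$. We choose it equal to 1 at $(\frac7{16}I_p,I_p)$ and supported within distance $\frac14$ of that point. For a Borel set $C$ and nonrandom arguments, define

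$$\Psi_C(m,U,H)=\Xi(U,H)\,P\{-H^{-1}(m+U^{1/2}N)\in C\},$$

with value zero off the support of $\Xi$. We show that, uniformly in $C$,

$$E\Psi_C(m,U,H)=P(N-n^{-1/2}\mu_n\in C)+O(\rho_n).\tag{4.17}$$

Consider a partial derivative of $\Psi_C$ of order at most three, with $j$ differentiations in $H$. Differentiating the normal density shows that it is bounded by $K(1+|m|)^j$.

Replace the pairs $(y_t,a_t)$, one at a time, by independent pairs in which $y_t$ is $N(0,\frac34)$ and $a_t=\frac12$. The moment conditions in (4.13), and hence (4.15), hold at every stage. The bounds (4.15) also hold with one pair set to zero.

At stage $t$, let a superscript $\circ$ denote evaluation at $y_t=a_t=0$. For either version of the pair,

$$(m,U,H)=(m^\circ,U^\circ,H^\circ)+\Delta_1+\Delta_2+\Delta_3,$$

where

$$\Delta_1=y_t\Big(n^{-1/2}\eta_t,\ \frac1n\sum_{s\ne t}a_s^2\big\{\phi_{|t-s|}(\eta_s^\circ)'+\eta_s^\circ\phi_{|t-s|}'\big\},\ 0\Big),$$

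$$\Delta_2=\frac1n\Big(0,\ a_t^2\eta_t\eta_t'+(y_t^2+a_t^2)\sum_{s\ne t}a_s^2\phi_{|t-s|}\phi_{|t-s|}',\ 0\Big).$$

The increment $\Delta_3$ affects only $H$, and has elements $n^{-1}\{2y_t(Bw^\circ)_t+B_{tt}(y_t^2+a_t^2)\}$.

Put $\Delta_*=(1+|m^\circ|)|\Delta_3|$. Then

$$\Psi_C=\Psi_C^\circ+\nabla\Psi_C^\circ[\Delta_1+\Delta_2+\Delta_3]+\tfrac12\nabla^2\Psi_C^\circ[\Delta_1,\Delta_1]+O\big(|\Delta_1|^q+|\Delta_2|^{q/2}+\Delta_*^{q/2}\big).\tag{4.18}$$

To verify this, first keep $H$ fixed, and expand to first order in $\Delta_2$ and to second order in $\Delta_1$. The derivatives involved are bounded, so the error is

$$O\big(|\Delta_1|^q+|\Delta_2|^{q/2}+|\Delta_1|^{q-2}|\Delta_2|\big).$$

Then move the base point from $H$ to $H^\circ$. The additional error is at most

$$K\min(\Delta_*,\Delta_*^2)+K\min(1,\Delta_*)\big(|\Delta_1|+|\Delta_1|^2+|\Delta_2|\big).$$

Bound $\min(1,\Delta_*)$ by $\Delta_*^{(q-1)/2}$ where it multiplies $|\Delta_1|$, and by $\Delta_*^{q/2-1}$ elsewhere. Young's inequality now gives (4.18).

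Given the other variables, the polynomial part of (4.18) is a linear combination of $1,y_t,y_t^2,a_t^2$. Its expectation is therefore the same for both versions of the pair. By (4.15), independence and the Cauchy–Schwarz inequality,

$$E|\Delta_1|^q+E|\Delta_2|^{q/2}\le Kn^{-q/2},\qquad E\Delta_*^{q/2}\le Kn^{-q/2}\Big\{1+\sum_{B\in\mathcal B}\|(Bw^\circ)_t\|_q^2\Big\}.$$

Summing over $t$, the replacements change $E\Psi_C$ by $O(\rho_n)$.

For the rest of this step, $y$ is Gaussian and $a_t=\frac12$. By (4.14) and $|\bar u|\le n^{1/5}$,

$$\big\|w'Bw-\tfrac34\operatorname{tr}B\big\|_2\le Kn^{1/2}\qquad(B\in\mathcal B),\tag{4.19}$$

and the same holds with $y$ in place of $w$. Let

$$\Omega_n=\sum_{j<n}(1-j/n)\phi_j\phi_j'=I_p+O(n^{-1}\log n).$$

Then $n^{-1}\operatorname{tr}(\Phi_i\Phi_j)=2(\Omega_n)_{ij}$. Since $g_\theta(0)=1$, the matrix $B$ associated with $\partial^2L/\partial\theta_i\partial\theta_j$ has $n^{-1}\operatorname{tr}B=(\Omega_n)_{ij}$. Thus (4.19) gives

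$$\|U-\tfrac7{16}I_p\|_2+\|H-I_p\|_2\le Kn^{-1/2}.$$

At a cost of $O(n^{-1/2})$ we may therefore replace $E\Psi_C$ by $Eh(m)$, where

$$h(x)=P\big(-x-\tfrac{\sqrt7}4N\in C\big).$$

As $h$ is bounded, we may also restore $u$ in place of $\bar u$, at a cost of $O(\rho_n)$.

Let $m_0=n^{-1/2}\sum_{s<t}\phi_{t-s}y_sy_t$. Given $y$, the difference $m-m_0-n^{-1/2}\mu_n$ now has mean zero. By (2.7) and $\|\Phi_i\|\le K\log n$, its $L^{q/2}$ norm is at most $Kn^{-1/2}(\log n)^2$. A first-order expansion gives

$$Eh(m)=Eh(m_0+n^{-1/2}\mu_n)+O\{n^{-q/4}(\log n)^q\}.$$

The error is $O(\rho_n)$, because $q<4$.

It remains to approximate $m_0$, which we do by Gaussian interpolation (see Nourdin and Peccati [18], Chapter 6). For smooth bounded $f$ with bounded gradient, integration by parts yields

$$Em_0f(m_0)=E\Gamma_0\nabla f(m_0),\qquad(\Gamma_0)_{ij}=\frac3{8n}y'\Phi_i\Phi_jy.$$

By (4.19), $E|\Gamma_0-\frac9{16}I_p|\le Kn^{-1/2}$. Let $N^*$ be an independent copy of $N$. The derivative in $\lambda\in(0,1)$ of

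$$Eh\big(\lambda^{1/2}m_0+\tfrac34(1-\lambda)^{1/2}N^*+n^{-1/2}\mu_n\big)$$

is $\frac12E\operatorname{tr}\{(\Gamma_0-\frac9{16}I_p)\nabla^2h\}=O(n^{-1/2})$. Since $\frac9{16}+\frac7{16}=1$, this proves (4.17).

*Step 3: expansion of the estimate.* We return to the variables of Step 1. Let $f=\prod_k(1-\zeta_kz)^{-1/8}$, which belongs to $\mathcal H^4$. Take a small ball about $\theta_0$ on which $|\delta_k(\theta)-\delta_k(\theta_0)|\le\frac1{16}$. For $\theta$ in this ball, $g_\theta$ and its first four $\theta$-derivatives are bounded by $K|f|$ in the disc. By (2.8) and (2.9), the first four derivatives of $L$ are then bounded by $Kn^{-1}|T(f)e|^2$. By (2.10), they are bounded throughout the ball by a constant $K_1$, with probability $1-O(\rho_n)$.

Bonami's inequality, applied conditionally, and (4.16) give $E(|S|+|V|)^q\le K$. Hence

$$P(|S|+|V|>n^{1/6})\le Kn^{-q/6}\le K\rho_n.$$

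Taking $C=\mathbb R^p$ in (4.17) gives $E\{1-\Xi(U,H)\}=O(\rho_n)$. Together these facts show that the $\mathcal G$-measurable event

$$\mathcal A=\{(U,H)\in\operatorname{supp}\Xi,\ |H_3|\le K_1+1\}$$

has probability $1-O(\rho_n)$.

Intersect $\mathcal A$ with the events that the derivative bound holds, that $|S|+|V|\le n^{1/6}$, and that $|\hat\theta_n-\theta_0|<c$ for a small constant $c$. By Theorem 1, the intersection has probability $1-O(\rho_n)$. We work on it for the rest of this step, where all constants implicit in $O(\cdot)$ are nonrandom.

The first-order condition gives

$$0=S+(H+n^{-1/2}V_2)Z+O(n^{-1/2}|Z|^2).$$

If $c$ is small enough, this implies $|Z|\le K|S|$. With $Z_0=-H^{-1}S$, it then implies $Z=Z_0+O\{n^{-1/2}(|S|+|V|)^2\}$. Taking one more term in the expansion and substituting this approximation, we get

$$Z=Z_0-n^{-1/2}H^{-1}\big(V_2Z_0+\tfrac12H_3[Z_0,Z_0]\big)+O\{n^{-1}(|S|+|V|)^3\}.$$

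The remainder is $O(n^{-1/2})$. Expanding $J$ as well gives

$$J(\hat\theta_n)Z=Z^*+O(n^{-1/2}),\qquad Z^*=-H^{-1}S+n^{-1/2}Q(S,V).\tag{4.20}$$

Here $Q$ is a vector of quadratic forms whose coefficients are $\mathcal G$-measurable and bounded on $\mathcal A$.

*Step 4: conditional normal approximation.* On $\mathcal A$ we can write $Z^*=-H^{-1}\{m+U^{1/2}(W+R)\}$, where

$$W=U^{-1/2}(S-m),\qquad R=-n^{-1/2}U^{-1/2}HQ(S,V).$$

We apply Lemma 3 conditionally on $\mathcal G$, with

$$v_t=n^{-1/2}a_tU^{-1/2}\eta_t,\qquad v_{st}=n^{-1/2}a_sa_tU^{-1/2}\phi_{|t-s|}.$$

The required bound on $v_{st}$ is immediate. Let $A=\operatorname{diag}(a_t^2)$. Hölder's inequality for Schatten norms and (4.14) give

$$|\Phi_iA\Phi_j|\le\|A\|\,|\Phi_i^2|^{1/2}|\Phi_j^2|^{1/2}\le Kn^{1/2}.$$

So the condition on $M_iM_j$ also holds, with a nonrandom $K_0$.

Using $|v_t|^2\le p$, and Bonami's inequality for $R$, we have on $\mathcal A$

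$$\gamma\le K\Big\{n^{-1/2}Y^2+n^{-q/2}\sum_t|\eta_t|^q+\frac1n\sum_{i,j}|\Phi_iA\Phi_jw|\Big\}.\tag{4.21}$$

We check that $E|\Phi_iA\Phi_jw|^2\le Kn$. The contribution of $\bar u$ is at most $K(\log n)^5$. For that of $y$, write $A=\frac14I_n+(A-\frac14I_n)$. The first part contributes at most $K|\Phi_i\Phi_j|^2\le Kn$. The second part produces a vector with $s$th component

$$\sum_{t\ne r}(\Phi_i)_{st}(\Phi_j)_{tr}(a_t^2-\tfrac14)y_r.$$

Terms with different unordered pairs $\{t,r\}$ are orthogonal, so this component has second moment at most $K(\sum_j|\phi_j|^2)^2$. This proves the bound.

By (4.15), (4.16) and (4.21), $E(\gamma1_{\mathcal A})=O(\rho_n)$. Recall that $P(\mathcal A^c)$ and $E(1-\Xi)$ are also $O(\rho_n)$. Invertible affine maps preserve convexity, so Lemma 3 and (4.17) give, uniformly over convex $C$,

$$P(Z^*\in C,\mathcal A)=E\Psi_C(m,U,H)+O(\rho_n)=P(N-n^{-1/2}\mu_n\in C)+O(\rho_n).$$

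Apply this to the inner and outer parallel sets of $C$ at distance $Kn^{-1/2}$, which are convex. By (4.4), the remainder in (4.20) costs a further $O(n^{-1/2})$. By Theorem 2, so does replacing $-\mu_n$ by $b_n$. This proves (4.12).

*Step 5: conclusion.* Return to the original parametrization. Taking $J=I_p$ in (4.12) gives (4.1).

For a fixed vector $v$, the total variation distance between $N+v$ and $N$ is attained on a half-space. Hence $D(N+v,N)=(2\pi)^{-1/2}|v|+O(|v|^3)$. With $v=n^{-1/2}\Omega^{1/2}b_n$, the triangle inequality gives (4.2).

For (4.3), take $J(\theta)=\Omega^{-1/2}\Omega(\theta)^{1/2}$. Near $\theta_0$, the function $J(\theta)b_n(\theta)$ is Lipschitz with constant $K(\log n)^2$. On the event of Step 3, $|\hat\theta_n-\theta_0|\le Kn^{-1/3}$, and so

$$n^{1/2}\Omega(\hat\theta_n)^{1/2}(\tilde\theta_n-\theta_0)=\Omega^{1/2}\{J(\hat\theta_n)Z-n^{-1/2}b_n\}+O\{n^{-5/6}(\log n)^2\}.$$

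Now (4.12) and (4.4) give (4.3). □

## References

[1] Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* **143** 219–238.

[2] Andrews, D. W. K. and Lieberman, O. (2005). Valid Edgeworth expansions for the Whittle maximum likelihood estimator for stationary long-memory Gaussian time series. *Econometric Theory* **21** 710–734.

[3] Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probab. Theory Related Fields* **79** 37–45.

[4] Bardet, J.-M. and Tchabo MBienkeu, Y. G. (2023). Quasi-maximum likelihood estimation of long-memory linear processes. arXiv:2310.14711.

[5] Ben Hariz, S., Bui, D.-Q. and Esstafa, Y. (2026). Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642.

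[6] Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley, New York.

[7] Boubacar Maïnassara, Y., Esstafa, Y. and Saussereau, B. (2021). Estimating FARIMA models with uncorrelated but non-independent error terms. *Stat. Inference Stoch. Process.* **24** 549–608.

[8] Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. *Ann. Statist.* **17** 1749–1766.

[9] Fang, X. and Koike, Y. (2022). New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. *Ann. Appl. Probab.* **32** 602–631.

[10] Fox, R. and Taqqu, M. S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. *Ann. Statist.* **14** 517–532.

[11] Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. *Probab. Theory Related Fields* **86** 87–104.

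[12] Godet, F. (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.

[13] Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* **19** 724–739.

[14] Hualde, J. and Robinson, P. M. (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. *Ann. Statist.* **39** 3152–3181.

[15] Johansen, S. and Nielsen, M. Ø. (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. *Econometric Theory* **32** 1095–1139.

[16] Lieberman, O., Rousseau, J. and Zucker, D. M. (2003). Valid asymptotic expansions for the maximum likelihood estimator of the parameter of a stationary, Gaussian, strongly dependent process. *Ann. Statist.* **31** 586–612.

[17] Nielsen, M. Ø. (2015). Asymptotics for the conditional-sum-of-squares estimator in multivariate fractional time-series models. *J. Time Ser. Anal.* **36** 154–188.

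[18] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press.

[19] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

[20] Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.* **33** 1800–1842.

[21] Robinson, P. M. (2006). Conditional-sum-of-squares estimation of models for stationary time series with long memory. In *Time Series and Related Topics*. IMS Lecture Notes Monogr. Ser. **52** 130–137.

[22] Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9** 511–530.

[23] Schulte, M. and Yukich, J. E. (2019). Multivariate second order Poincaré inequalities for Poisson functionals. *Electron. J. Probab.* **24**, paper 130.

[24] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
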